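\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\be}{\mathbf{E}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\te}{\theta}
\newcommand{\vp}{\varphi}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
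\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Efficiency of marginal likelihood inference]{On the efficiency of marginal likelihood inference for sparsely observed fractional differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62M09; Secondary 62F12, 60G22, 60H07, 60H10}
\keywords{Fractional Brownian motion, stochastic differential equations, composite likelihood, local asymptotic normality}

\begin{abstract}
We study the estimator of Chronopoulou and Tindel, which maximizes a product of one-time densities, for smooth, uniformly elliptic and dissipative equations with multiplicative fractional noise of known index $H>1/2$. It is consistent whenever the invariant density identifies the parameter. For $n$ observations on $[0,T]$ with an integer step $\tau$ such that $\tau^{2-2H}/\ln n\to\infty$, and under nondegeneracy conditions, we prove local asymptotic normality of the exact likelihood. The Fisher information is explicit and has a transition at $n\asymp T^{2-2H}$. In this setting we characterize the sampling schemes for which the estimator is efficient, and we construct a modification which is efficient on both sides of the transition.
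\end{abstract}

\maketitle

\section{Introduction}

The first part of this introduction presents the question, the earlier work and our results. The second part lists what is left aside.

\subsection{Motivations and main results}

Let $B$ be a $d$-dimensional fractional Brownian motion (fBm) with known Hurst parameter $H\in(1/2,1)$, and consider the $\R^m$-valued Young equation
\begin{equation}\label{eq:sde}
Y_t=a+\int_0^t\mu(Y_u;\te)\,du+\int_0^t\si(Y_u;\te)\,dB_u,\qquad \te\in\Theta\subset\R^q .
\end{equation}
One path is observed at the times $t_i=i\tau$, $1\le i\le n$, and we set $T=n\tau$. The step $\tau=\tau_n$ is a positive integer. Since the time unit is arbitrary, this includes any fixed step. The true value $\te_0$ is an interior point of $\Theta$.

The observations are in general neither Markovian nor Gaussian, and their likelihood has no usable formula. Chronopoulou and Tindel \cite{CT} proposed to replace it by
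\begin{equation}\label{eq:ln}
\ell_n(\te)=\sum_{i=1}^n\ln f(t_i,Y_{t_i};\te),
\end{equation}
where $f(t,\cdot;\te)$ is the density of $Y_t$. This is an independence likelihood in the terminology of \cite{VRF}. We denote by $\hat\te_n$ a maximizer of $\ell_n$. The article \cite{CT} deals with the computation of $\hat\te_n$. It leaves open the convergence of $\ell_n/n$, and it singles out three obstacles: density bounds which are uniform in time, convergence of the densities in Sobolev norms, and dependence of the limit on $\te$. Behind these lies the statistical question. Formula \eqref{eq:ln} ignores all the dependence in a sample with long memory. How much is lost with respect to the exact likelihood, and can the loss be repaired?

Most of the later progress concerns a constant $\si$; see \cite{ABP} for a survey. In that case consistent estimators are constructed in \cite{NT,PTV,HR}. For contractive drifts, and under a quantitative identifiability condition, \cite{PTV} gives an error bound of order $n^{H-1}$. Gaussian bounds and smoothness in $\te$ for the invariant density are proved in \cite{LPS}, where multiplicative noise is left for future work. For a nonconstant $\si$, the ergodic theory of \cite{Ha,HO} has been completed by total variation rates close to $t^{-1/8}$ in \cite{FP,DPT}, and density bounds on finite horizons are found in \cite{BNOT,BKT}. As for optimality, local asymptotic normality (LAN) is known for Gaussian models \cite{CGLL,BF} and for continuously observed equations with additive noise \cite{LNT}. Those results rely on an explicit likelihood.

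Our answer is expressed through an auxiliary parameter. Let $\pi(\cdot;\te,v)$ be the invariant density, that is the limit of the density of $Y_t$, when $dB_t$ is replaced by $dB_t+v\,dt$ for a constant force $v\in\R^d$. Write $\pi_\te=\pi(\cdot;\te,0)$. At the point $(\te_0,0)$, set
\begin{equation}\label{eq:scores}
s=\nabla_\te\ln\pi,\qquad \tilde s=\nabla_v\ln\pi,\qquad
\begin{pmatrix}I&R\\ R^*&K\end{pmatrix}
=\int\begin{pmatrix}ss^*&s\tilde s^*\\ \tilde ss^*&\tilde s\tilde s^*\end{pmatrix}\pi_{\te_0}.
\end{equation}
The sampling scheme enters through the number
\[
\la_n=n\,T^{2H-2}.
\]
It is the variance of the mean force $B_T/T$ exerted by the noise, divided by $1/n$. Our results can be summarized as follows.

\begin{theorem}\label{thm:intro}
Assume that the coefficients are smooth, uniformly elliptic and dissipative in the sense of Hypothesis \ref{hyp:coeff}.

\smallskip\noindent
\emph{(i)} For any sequence of steps, $\ell_n(\te)/n\to\int\pi_{\te_0}\ln\pi_\te$ in probability, uniformly in $\te$. If $\pi_\te\ne\pi_{\te_0}$ for $\te\ne\te_0$, then $\hat\te_n$ is consistent.

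\smallskip\noindent
\emph{(ii)} Suppose that $\tau^{2-2H}/\ln n\to\infty$ and $\la_n\to\la\in[0,\infty]$, with $K$ invertible if $\la=\infty$. Then the exact likelihood is LAN at rate $\sqrt n$. Its Fisher information $I_\la$, given by \eqref{eq:Ila}, goes from $I_0=I$ to $I_\infty=I-RK^{-1}R^*$.

\smallskip\noindent
\emph{(iii)} Under the conditions of \emph{(i)} and \emph{(ii)}, suppose that $I$ is invertible. If $R\neq0$, then $\hat\te_n$ is asymptotically efficient at rate $\sqrt n$ if and only if $\la=0$, that is
\[
\tau\gg n^{\frac{2H-1}{2-2H}} .
\]
In general the condition is $nT^{-2\rho(1-H)}\to0$, where $\rho$ is the order of vanishing at $0$ of $v\mapsto\int s\,\pi(\cdot;\te_0,v)$.

\smallskip\noindent
\emph{(iv)} Under the same conditions, a modification of $\hat\te_n$ is efficient as soon as $I_\la$ is invertible, which is automatic for $\la<\infty$. If $\la_n=o(\sqrt n)$, in particular if $H\le3/4$, this modification only uses one-time densities.
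\end{theorem}

No contraction or gradient structure is assumed, and $\te$ may appear in both coefficients. The three obstacles listed above are dealt with in Theorem \ref{thm:dens}.

The proof rests on two decompositions of the noise. First, $B$ contains a sequence of independent fBms living on unit intervals. Given the remainder, $Y$ is a Markov chain in a random environment, a setting studied for instance in \cite{GR}. This yields the density estimates. Second, $\dot B$ is the sum of a noise with finite range and of a small, slowly varying force, as in the decompositions of \cite{BGM}. Given this force, distant observations are almost independent. We reveal the force, shift it in a least favorable direction, and show that the resulting likelihood ratio is asymptotically a function of the observations alone.

This last step follows the principle of Le Cam and Yang \cite{LY}. The expansion in powers of the force is modeled on the reduction theorems of \cite{DM,Ta}, and $\rho$ is the analogue of the power rank of \cite{HH}. The integral equation defining $I_\la$ is a matrix version of the one found in \cite{CCK} for the drift of a mixed fBm.

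The article is organized as follows. Section \ref{sec:prelim} contains the estimates on a unit interval and the decompositions of $B$. Densities are studied in Section \ref{sec:dens} and sparse samples in Section \ref{sec:sparse}. The statistical results are proved in Section \ref{sec:stat}, and examples are given in Section \ref{sec:ex}.

\subsection{Remaining problems}

Our LAN theorem does not cover bounded steps, nor steps growing like $(\ln n)^{1/(2-2H)}$ or more slowly. For a fixed step we obtain consistency, the limit law of $\hat\te_n$ when $2\rho(1-H)<1$, and the rate given in Remark \ref{rem:fixed}. Identifiability from $\pi_\te$ is an assumption, as in \cite{PTV}, and we only check it on examples. We do not treat an unknown $H$, the case $H\le1/2$, or a singular $K$ when $\la=\infty$. Finally, the errors of numerical schemes are not considered.

\section{Preliminaries and notations}\label{sec:prelim}

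\begin{notation}
We fix $\ga\in(\frac{2H+1}{4},H)$ and set $b=\frac{2H+1}{2\ga}$, so that $\ga>1/2$ and $1/\ga<b<2$. We write $\jb x=(1+|x|^2)^{1/2}$, and $\|z\|_\ga$ for the H\"older seminorm of a path on $[0,1]$. For a longer path we set $z^{(l)}_t=z_{l-1+t}-z_{l-1}$, $t\in[0,1]$. A measurable function $\vp$ on $\R^m$ is called \emph{moderate} if $|\vp(x)|\le\exp(C\jb x^b)$ for some $C$.
\end{notation}

Constants $c,C>0$ may depend on the model, on the order of the derivatives involved and on the bounds of moderate functions. They never depend on $\te$, on time, or on the scale $L$ introduced below. The next assumption holds throughout.

\begin{hypothesis}\label{hyp:coeff}
The set $\Theta$ is compact and convex, with nonempty interior. The coefficients are smooth on $\R^m\times\Theta$, and $\si$, $\nabla_x\mu$ are bounded together with all their derivatives in $(x,\te)$. Uniformly in $(x,\te)$,
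\[
\si\si^*\ge c\,\id,\qquad x\cdot\mu(x;\te)\le C-c|x|^2 .
\]
\end{hypothesis}

\subsection{Pathwise estimates}

Lyapunov bounds for Young equations go back to \cite{HO}. We need a version which is linear in an additional force.

\begin{lemma}\label{lem:path}
Let $y$ solve $dy=\mu(y)\,dt+\si(y)(dz+g\,dt)$ on $[0,1]$, with $y_0=x$.

\smallskip\noindent
\emph{(i)} With $N=1+\|z\|_\ga^{1/\ga}+\|g\|_{L^{1/(1-H)}}$, we have
\[
\sup_{t\le1}\jb{y_t}\le2\jb x+CN,\qquad \jb{y_1}\le(1-c)\jb x+CN .
\]
\emph{(ii)} Let $g=0$ and $N'=\jb x+\|z\|_\ga^{1/\ga}$. The map $(z,\te)\mapsto y_1$ is smooth, and each of its derivatives is bounded by $e^{CN'}$. The derivative in the direction $\int_0^\cdot g_1$ is $\int_0^1\mathbf J_t\si(y_t)g_1(t)\,dt$, where $\mathbf J_t$ is the Jacobian of the flow from $t$ to $1$. If $(1-t)N'\le c$, then
\[
|\mathbf J_t\si(y_t)-\si(y_1)|\le C\big((1-t)N'\big)^\ga .
\]
\end{lemma}

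\begin{proof}
Let $\eta$ be small, and let $U$ be an interval of length $\delta$ with $\delta^\ga\|z\|_\ga\le\eta$. In Young's inequality, the term containing $\|y\|_{\ga,U}$ can be absorbed on the left. This gives
\begin{equation}\label{eq:local}
\delta^\ga\|y\|_{\ga,U}\le C\big(\eta+\delta\sup\jb y+\delta^H\|g\|_{L^{1/(1-H)}(U)}\big).
\end{equation}
The function $e(x)=\si(x)^*x/\jb x$ is bounded and Lipschitz. Hence the integral of $e(y)\cdot dz$ over a subinterval of $U$ is at most $C\eta(1+\delta^\ga\|y\|_{\ga,U})$. Summing over a partition of $[0,1]$ into at most $C_\eta N$ equal intervals, we get
\[
S:=\sup_{t\le1}\Big|\int_0^te(y)\cdot dz\Big|\le C\eta\sup\jb y+C_\eta N .
\]
The chain rule and dissipativity yield $\jb{y_t}\le e^{-ct}\jb x+2S+CN$. Taking $\eta$ small proves (i).

Smoothness and the formula for the derivative are classical \cite{NS,FV}; by (i), one may truncate $\mu$ to apply these references. By (i) and \eqref{eq:local}, $[0,1]$ splits into $CN'$ intervals on which $\delta^\ga(\|z\|_\ga+\|y\|_{\ga,U})$ is small. On each of them, the norm $\|\cdot\|_\infty+\delta^\ga\|\cdot\|_\ga$ of a solution of the linearized equation is at most twice its initial value. Derivatives of $y$ solve this equation with sources which are polynomial in the derivatives of lower order. The bound $e^{CN'}$ follows by induction. The last claim is \eqref{eq:local} together with Young's inequality for the linearized equation on $[t,1]$.
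\end{proof}

\subsection{Two decompositions of the noise}

Set $\al=H-1/2$ and $c_H=H(2H-1)$. The variance of $\int g\,dB$ is a constant times $\|g\|^2_{\dot H^{-\al}}$. The Cameron--Martin norm $\|h\|$ is therefore a constant times $\|\dot h\|_{\dot H^\al}$, and Sobolev's inequality reads
\begin{equation}\label{eq:sob}
\|\dot h\|_{L^{1/(1-H)}(\R)}\le C\|h\| .
\end{equation}
A centered Gaussian process $Z$ is \emph{dominated by $B$} if $\var\int g\,dZ\le\var\int g\,dB$ for all step functions $g$. Then \eqref{eq:sob} also holds for the Cameron--Martin norm of $Z$. On $D$ consecutive unit intervals, H\"older's inequality gives $\sum_l\|h^{(l)}\|_\ga^2\le CD^{2H-1}\|h\|^2$. Since $\be\|Z^{(l)}\|_\ga^2\le C$, Gaussian concentration yields
\begin{equation}\label{eq:conc}
\bp\Big(\sum_{l=k+1}^{k+D}\|Z^{(l)}\|_\ga^2>CD\Big)\le e^{-cD^{2-2H}} .
\end{equation}

Let $\chi\ge0$ be a nonzero smooth function supported in $[0,1]$, and let $W$ be a $d$-dimensional white noise on $\R\times(0,\infty)$. We realize $B$ through the formula
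\[
\dot B_t=\iint\chi\Big(\frac{t-u}{r}\Big)r^{H-2}\,W(du,dr),
\]
understood after integration in $t$. Its covariance is homogeneous of degree $2H-2$, and we normalize $\chi$ so that it equals $c_H|t|^{2H-2}\id$. Let $\cg_L$ be generated by $W$ on $\{r>L\}$, and let $F^L$ be the corresponding part of $\dot B$. Set $B^L=B-\int_0^\cdot F^L$ and $B^\infty=B$. The following facts are read off the formula.

\smallskip\noindent
(a) $F^L$ is smooth and stationary. For every $T>0$, the families $(F^L_t)$ and $(T^{H-1}F^{L/T}_{t/T})$ have the same law. The covariance of $F^L_t$ and $F^{L'}_0$ is $C_{L\vee L'}(t)\,\id$, where
\[
0\le C_L(t)\le C(L\vee|t|)^{2H-2},\qquad C_L(t)=c_H|t|^{2H-2}\ \text{ for }|t|\ge L .
\]
(b) $B^L$ has stationary increments and is independent of $\cg_L$. The contributions of the scales $r\le L$ to two time sets at distance at least $L$ are independent.

\smallskip\noindent
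(c) The spectral density of $\dot B^1$ is a constant times $\int_0^1r^{2H-2}|\hat\chi(r\xi)|^2dr$, which is at least $c(1+|\xi|)^{-2\al}$.

\smallskip
The second decomposition extracts independent blocks from $B^1$.

\begin{lemma}\label{lem:split}
There is $\ep>0$ such that, on a suitable probability space,
\[
(B^L)^{(l)}=\ep\beta^l+(Z^L)^{(l)},\qquad l\in\mathbb Z,\quad L\in[1,\infty].
\]
Here the $\beta^l$ are independent fBms on $[0,1]$, and $Z^L$ is dominated by $B$. The $\beta^l$ are independent of the $\si$-field $\ce$ generated by $\cg_1$ and the processes $Z^L$.
\end{lemma}

\begin{proof}
Let $U_l=[l-1,l]$. For finitely many test functions $h_l$, we claim that
\begin{equation}\label{eq:glue}
\Big\|\sum_l\1_{U_l}h_l\Big\|_{H^\al}^2\le C\sum_l\|h_l\|_{\dot H^\al}^2 .
\end{equation}
Use the expression $\iint|h(t)-h(u)|^2|t-u|^{-1-2\al}dt\,du$ for the homogeneous part of the norm. The squares $U_l\times U_l$ contribute at most the right side of \eqref{eq:glue}. The other squares and the $L^2$ norm contribute at most
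\[
C\sum_l\int_{U_l}|h_l(t)|^2\,\mathrm{dist}(t,\partial U_l)^{-2\al}dt .
\]
Hardy's inequality $\int|h|^2|t|^{-2\al}dt\le C\|h\|^2_{\dot H^\al}$, valid for $0<\al<1/2$, proves the claim.

By duality and (c), every step function $g$ satisfies
\[
\sum_l\|g\1_{U_l}\|^2_{\dot H^{-\al}}\le C\|g\|^2_{H^{-\al}}\le C\,\var\int g\,dB^1 .
\]
For small $\ep$, the covariance of $B^1$ minus that of the concatenated paths $\ep\beta^l$ is thus nonnegative. Let $Z^1$ have this covariance, and take $Z^1$, $(\beta^l)$ and $\cg_1$ independent. It remains to set $Z^L=Z^1+B^L-B^1$.
\end{proof}

\subsection{One-step transition kernels}

Let $\beta$ be a fBm on $[0,1]$. For a deterministic path $z$, let $P_z(x,\cdot)$ be the law of $y_1$, where $y$ starts at $x$ and is driven by $\ep\beta+z$. A \emph{parameter derivative} $\partial$ is a finite product of partial derivatives in $\te$ and of derivatives of the driving path in directions $\int_0^\cdot g_i$, with $\|g_i\|_\infty\le1$.

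\begin{proposition}\label{prop:kernel}
\emph{(i)} For any parameter derivative $\partial$ and any multi-index $\mathbf k$, there is a weight $\cw=\cw(x,z,\te,\beta)$ such that for $\vp\in\mathcal C_b^\infty$,
\[
\partial\,\be[(\partial^{\mathbf k}\vp)(y_1)]=\be[\vp(y_1)\cw],\qquad
|\cw|\le\exp\big(C(\jb x+\|\ep\beta+z\|_\ga^{1/\ga}+\zeta)\big).
\]
Here $\zeta\ge0$ is a function of $\beta$ with Gaussian tails.

\smallskip\noindent
\emph{(ii)} If $|x|\le A$ and $\|z\|_\ga\le A$, then $P_z(x,dx')\ge\exp(-C_A\jb{x'}^{2H+1})\,dx'$.
\end{proposition}

\begin{proof}
(i) Let $(e_j)$ enumerate the paths whose derivative is $\1_{[1-2^{-i},1]}$, $i\ge0$, times a basis vector of $\R^d$. Their Cameron--Martin norms are $O(2^{-i(1-H)})$, hence summable. Let $D_j$ be the derivative in $\beta$ along $e_j$, let $\zeta_j$ be the associated Wiener integral, and set $\zeta=\sum_j|\zeta_j|$. Thus $\be[D_jG]=\be[G\zeta_j]$ and $D_j\zeta_{j'}=\langle e_j,e_{j'}\rangle$.

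Apply Lemma \ref{lem:path}(ii) to the path $\ep\beta+z$, with $2^{-i}$ a small multiple of $1/N'$. By ellipticity,
\[
\mathbf M:=\sum_jD_jy_1(D_jy_1)^*\ge c\,(N')^{-2}\,\id .
\]
Since $\nabla\vp(y_1)=\mathbf M^{-1}\sum_jD_jy_1\,D_j[\vp(y_1)]$, we obtain
\[
\be[\nabla\vp(y_1)G]=\be\Big[\vp(y_1)\sum_j(\zeta_j-D_j)\big(G\,\mathbf M^{-1}D_jy_1\big)\Big].
\]
Differentiate under the expectation, and use this formula to remove all the derivatives from $\vp$. The series converge absolutely, and Lemma \ref{lem:path}(ii) bounds the resulting weight by $e^{CN'}(1+\zeta)^C$. This bound has all moments because $1/\ga<2$, which justifies the operations.

\smallskip\noindent
(ii) We use a chaining argument. For an integer $N$, let $r_j$ be the scalar path with derivative $N\1_{[(j-1)/N,j/N]}$. By \eqref{eq:glue} and scaling, $\|\sum_j\xi_jr_j\|^2\le CN^{2H}\sum_j|\xi_j|^2$. As in Lemma \ref{lem:split}, we may therefore write $\ep\beta=\sum_j\xi_jr_j+\beta'$. Here the $\xi_j$ are independent with law $\cn(0,cN^{-2H}\id)$, and $\beta'$ is independent of them. With probability at least $1/2$ we have $\|\beta'\|_\ga\le C$. Fix such a $\beta'$. Then $(y_{j/N})_j$ is a Markov chain.

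After rescaling time, one step from a point $y'$ is given by the equation
\[
dy=N^{-1}\mu(y)\,dt+\si(y)(\xi\,dt+dz'),\qquad \|z'\|_\ga\le(A+C)N^{-\ga},
\]
on $[0,1]$. Fix a small $\eta$, and suppose that $|\xi|\le2\eta$ and $\jb{y'}/N+\|z'\|_\ga\le\eta^2$. By Young's inequality, the endpoint is $y'+\si(y')\xi+O(\eta^2)$, and its derivative in $\xi$ is $\si(y')+O(\eta)$. Fix the component of $\xi$ in $\ker\si(y')$, with norm at most $\eta$. The endpoint is then a bi-Lipschitz function of the orthogonal component on the ball of radius $\eta$. Its image contains the ball with center $y'$ and radius $\eta'=c\eta$. On that ball, the transition density is thus at least $\exp(-CN^{2H})$.

Take $N=\lceil C_A\jb{x'}\rceil$. The above conditions then hold within distance $1$ of the segment $[x,x']$, and $|x'-x|/N\le\eta'/3$. Force the chain through the balls of radius $\eta'/3$ around $N$ equally spaced points of this segment. We obtain the lower bound $\exp(-CN^{2H+1})$ near $x'$.
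\end{proof}

By (i) and Sobolev embedding, $P_z(x,\cdot)$ has a density which is jointly smooth in the terminal point and the parameters. Its derivatives are integrable against exponential weights, locally uniformly in the parameters. For $\mathbf k=0$, the formula in (i) thus extends to measurable $\vp$ with exponential growth.

\section{Long time behavior of the densities}\label{sec:dens}

In this section, the equation starts from $0$ or $a$. It is driven by $B^L+\int_0^\cdot g$, where $L\in[1,\infty]$ and $g$ is a deterministic continuous force. We still denote the solution by $Y$. By Lemma \ref{lem:split}, given $\ce$, the sequence $(Y_k)$ is a Markov chain with kernels of the form $P_z$. We write $P_{k,k'}$ for its transition kernel between the integer times $k<k'$.

\subsection{Loss of memory}

\begin{lemma}\label{lem:forget}
For all integers $k\ge0$ and all $u\ge0$,
\begin{equation}\label{eq:tail}
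\bp\big(|Y_k|>C(1+\|g\|_\infty+u)\big)\le e^{-u^2/2}.
\end{equation}
If $\|g\|_\infty\le2$, then for all integers $D\ge1$,
\begin{equation}\label{eq:forget}
\be\,\|P_{k,k+D}(Y_k,\cdot)-P_{k,k+D}(0,\cdot)\|_{\rm TV}\le Ce^{-cD^{2-2H}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $h$ be in the Cameron--Martin space of $B^L$, and treat $g+\dot h$ as a force. Lemma \ref{lem:path}(i) and \eqref{eq:sob} give
\[
\jb{Y_k(B^L+h)}\le C\Big(1+\|g\|_\infty+\|h\|+\sum_{l=1}^k(1-c)^{k-l}\|(B^L)^{(l)}\|_\ga^{1/\ga}\Big).
\]
The sum has bounded expectation, so Borell's isoperimetric inequality yields \eqref{eq:tail}.

Given $\ce$, run two chains from $Y_k$ and from $0$, with a maximal coupling at each step. By Lemma \ref{lem:path}(i), \eqref{eq:conc} and \eqref{eq:tail}, the sum of the norms of either chain over the $D$ steps is at most $CD$, outside an event of probability $Ce^{-cD^{2-2H}}$. By \eqref{eq:conc}, the same holds for the sum of the norms $\|z\|_\ga$ of the paths defining the kernels. For a large constant $A$, these three norms are then simultaneously below $A$ during at least $D/2$ steps. At each such step, the chains merge with conditional probability at least $c_A>0$, by Proposition \ref{prop:kernel}(ii). The probability of $D/2$ failures is at most $(1-c_A)^{D/2}$, which proves \eqref{eq:forget}.
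\end{proof}

We shall use \eqref{eq:forget} in the following form. Let $U$ be a function of $(\ce,\beta^1,\dots,\beta^k)$ with $\be[U|\ce]=0$. Let $U'$ be a function of $\ce$, $Y_{k+D}$ and $(\beta^l)_{l>k+D}$. Then
\begin{equation}\label{eq:cov}
|\be[UU']|\le Ce^{-cD^{2-2H}}\|U\|_4\|U'\|_4 .
\end{equation}
Indeed, Davydov's inequality bounds a covariance by a constant times the two $L^4$ norms times the square root of the strong mixing coefficient. Given $\ce$, this coefficient is at most twice the conditional expectation of the distance in \eqref{eq:forget}. H\"older's inequality then gives \eqref{eq:cov}.

\subsection{Uniform bounds and convergence}

For an integer $k\ge1$, let $p_{k,L}(x;\te,g)$ be the density of $Y_k$ when $Y_0=0$. Parameter derivatives now act on $\te$ and $g$.

\begin{proposition}\label{prop:dens}
Let $p=p_{k,L}(\cdot;\te,g)$, and let $\partial$ be a parameter derivative of order $j\ge0$. If $\|g\|_\infty\le2$, then
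\begin{equation}\label{eq:bounds}
e^{-C\jb x^{2H+1}}\le p(x)\le Ce^{-c|x|^2},\qquad
|\partial_x^{\mathbf k}\partial p(x)|\le e^{C\jb x^b}p(x).
\end{equation}
For any $g$ and any moderate $\vp$,
\begin{equation}\label{eq:crude}
\Big|\partial\int\vp\,p\Big|\le Ck^j\exp(C\|g\|_\infty^b).
\end{equation}
The same bounds hold when $Y_0=a$.
\end{proposition}

\begin{proof}
\emph{Step 1: Expansion.} Apply Leibniz's rule to the product of the $k$ kernels, then Proposition \ref{prop:kernel}(i), and average over $\ce$. We get
\begin{equation}\label{eq:leibniz}
\partial_x^{\mathbf k}\partial p(x)=(-1)^{|\mathbf k|}p(x)\sum\be[\cw_{l_1}\cdots\cw_{l_r}\,|\,Y_k=x].
\end{equation}
The sum runs over the $k^j$ ways of assigning the parameter derivatives to the blocks, while $\partial_x^{\mathbf k}$ is assigned to block $k$. The blocks $l_1<\dots<l_r$ are those which receive a derivative. The weight $\cw_l$ depends on $(\ce,Y_{l-1},\beta^l)$. It is centered given $(\ce,\beta^1,\dots,\beta^{l-1})$, as one sees by taking $\vp=1$. H\"older's inequality and \eqref{eq:tail} now prove \eqref{eq:crude}.

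\smallskip\noindent
\emph{Step 2: Moments.} Let $\|g\|_\infty\le2$. Then $|\cw_l|\le e^{CN_l}$, where $\be\exp(cN_l^{2\ga})\le C$. Hence, for every $\nu\ge1$,
\[
\|\cw_{l_1}\cdots\cw_{l_r}\|_\nu\le\exp(C\nu^{1/(2\ga-1)}).
\]
Let $X=\be[\cw_{l_1}\cdots\cw_{l_r}|Y_k]$ and $D=k-l_1$. One of the gaps $l_2-l_1,\dots,k-l_r$ is at least $D/(j+1)$. Apply \eqref{eq:cov} across this gap, with the sign of $X$ included in $U'$. This gives $\|X\|_1\le Ce^{-cD^{2-2H}}$. From $\be|X|^\nu\le(\be|X|\cdot\be|X|^{2\nu-1})^{1/2}$ we deduce
\[
\|X\|_\nu\le\exp\big(C\nu^{1/(2\ga-1)}-cD^{2-2H}/\nu\big).
\]
At most $(D+1)^j$ terms have a given $D$. Summing over $D$ thus only costs a power of $\nu$, and
\begin{equation}\label{eq:Lnu}
\big\|\partial_x^{\mathbf k}\partial p/p\big\|_{L^\nu(p)}\le\exp(C\nu^{1/(2\ga-1)}).
\end{equation}

\smallskip\noindent
\emph{Step 3: Pointwise bounds.} The lower bound follows from Proposition \ref{prop:kernel}(ii) on the last block, whose conditions hold with probability at least $1/2$ for $A$ large. By \eqref{eq:Lnu} and the embedding $W^{m,1}\subset L^\infty$, $p$ is bounded and Lipschitz, uniformly. Thus $p(x)^{m+1}\le C\,\bp(|Y_k|\ge|x|-1)$, and \eqref{eq:tail} gives the upper bound.

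Let $w=\partial_x^{\mathbf k}\partial p/p$, and let $\nu\ge m$ be an even integer. A derivative in $x$ of $w^\nu p$ of order at most $m$ is $p$ times a sum of at most $(C\nu)^m$ terms. Up to sign, each term is a product of at most $\nu+m$ ratios as in \eqref{eq:Lnu}, of bounded order. H\"older's inequality and the same embedding yield $w^\nu p\le\exp(C\nu^{2\ga/(2\ga-1)})$. With the lower bound on $p$, this gives
\[
\ln|w(x)|\le C\nu^{1/(2\ga-1)}+C\jb x^{2H+1}/\nu .
\]
Choose $\nu$ of order $\jb x^{b(2\ga-1)}$. Both terms are then $O(\jb x^b)$.
\end{proof}

Since $b<2$, the logarithmic derivatives of one of these densities have moments of all orders under any other one. We use this repeatedly below.

\begin{theorem}\label{thm:dens}
There is a smooth family of densities $\pi(x;\te,v)$, for $\te\in\Theta$ and $|v|\le1$, with the following properties. Here $\partial$ is any derivative in $(x,\te,v)$.

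\smallskip\noindent
\emph{(i)} $\pi$ and $f(t,\cdot;\te)$ satisfy \eqref{eq:bounds}, uniformly over real $t\ge1$.

\smallskip\noindent
\emph{(ii)} For $t\ge1$, $|\partial(f(t,x;\te)-\pi_\te(x))|\le C\exp(-ct^{2-2H}-c|x|^2)$. The same bound, with $t=k$, holds for $p_{k,\infty}(x;\te,v)-\pi(x;\te,v)$.

\smallskip\noindent
\emph{(iii)} $\partial p_{L,L}(x;\te,v)\to\partial\pi(x;\te,v)$ uniformly as $L\to\infty$.
\end{theorem}

\begin{proof}
Take $L=\infty$ and $g=v$. By \eqref{eq:forget} and stationarity of the increments, the density of $Y_{k'}$ is within $Ce^{-ck^{2-2H}}$ of $p_{k,\infty}$ in $L^1$, for all $k'\ge k$. This holds for both initial points, so there is a common limit $\pi$. By \eqref{eq:bounds}, all derivatives are bounded by $Ce^{-c|x|^2}$. Interpolation gives (i) and (ii) at integer times.

For real times, note that $(Y_{rt})_t$ solves \eqref{eq:sde} with coefficients $(r\mu,r^H\si)$. Include $r\in[1,2]$ in the parameter. The limit is continuous in $r$. It equals $\pi_\te$ for rational $r$, by passing to a common subsequence of times, and hence for all $r$.

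Finally, $p_{L,\infty}(\cdot;\te,v)=\be\,p_{L,L}(\cdot;\te,v+F^L)$. By \eqref{eq:bounds}, its $L^1$ distance to $p_{L,L}(\cdot;\te,v)$ is at most $C\,\be\sup_{[0,L]}|F^L|\le CL^{H-1}$. Interpolation gives (iii).
\end{proof}

\section{Structure of sparse samples}\label{sec:sparse}

We return to equation \eqref{eq:sde} and work under $\bp_{\te_0}$. In this section we assume
\begin{equation}\label{eq:sparse}
\tau^{2-2H}/\ln n\to\infty .
\end{equation}

\begin{notation}
Set $L=\lfloor\tau/2\rfloor$, $F=F^L$, $M=\lceil\ln\tau\rceil$ and $J=\lfloor1/(2-2H)\rfloor$. For a moderate $\vp$, define
\[
c_j(\vp)=\frac1{j!}\nabla_v^j\int\vp\,\pi(\cdot;\te_0,v)\Big|_{v=0},\qquad
Q_j=\sum_{i=1}^n\wick{F_{t_i}^{\otimes j}} .
\]
The colons denote Wick powers, and $c_j(\vp)$ acts linearly on symmetric tensors.
\end{notation}

Under \eqref{eq:sparse}, $e^{-cL^{2-2H}}$ is smaller than any negative power of $n$. Moreover, by (a),
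\begin{equation}\label{eq:supF}
\sup_{[0,T]}|F|=O_P\big(L^{H-1}\sqrt{\ln n}\big)=o_P(1).
\end{equation}

\subsection{Conditional independence}

Let $X_i$ be the value at time $t_i$ of the solution restarted from $0$ at time $t_i-L$. By (b), the $X_i$ are independent given $F$, with densities $p_{L,L}(\cdot;\te,F_{t_i-L+\cdot})$ under $\bp_\te$.

\begin{lemma}\label{lem:dec}
Uniformly in $\te$, the laws of $(F,Y_{t_1},\dots,Y_{t_n})$ and $(F,X_1,\dots,X_n)$ are at total variation distance at most $Cne^{-cL^{2-2H}}$.
\end{lemma}

\begin{proof}
The force $F$ is $\ce$-measurable. Given $\ce$, $(Y_{t_i})$ is a Markov chain, while the $X_i$ are independent with laws $P_{t_i-L,t_i}(0,\cdot)$. Replace the transitions one at a time, starting from the last one, and apply \eqref{eq:forget}.
\end{proof}

In statements about convergence in law or in probability, we may therefore replace $Y_{t_i}$ by $X_i$.

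\subsection{Expansion in powers of the force}

For a moderate $\vp$, set
\[
\Phi_\vp(g)=\int\vp\,p_{L,L}(\cdot;\te_0,g_{\cdot-L}).
\]
It depends on $g$ on the window $[-L,0]$, and $\be[\vp(X_i)|F]=\Phi_\vp(F_{t_i+\cdot})$. Use \eqref{eq:bounds} if $\|g\|_\infty\le2$ and \eqref{eq:crude} otherwise. For every integer $L\ge1$, we get
\begin{equation}\label{eq:Phi}
|D^j\Phi_\vp(g)[g_1,\dots,g_j]|\le C\exp\big(C(L^{1-H}\|g\|_\infty)^b\big)\prod_i\|g_i\|_\infty ,
\end{equation}
and likewise with additional derivatives in $\te$. For $L'\ge L$, the supremum of $L^{1-H}|F^{L'}|$ over a window has uniformly Gaussian tails. The exponential factor in \eqref{eq:Phi} thus has bounded moments of all orders at such forces.

\begin{lemma}\label{lem:red}
Let $\Phi(g)$ be a product of at most $J$ factors $\Phi_{\vp_r}(g_{l_r\tau+\cdot})$, with integers $0\le l_r\le JM$. Set
\[
c_j(\Phi)=\frac1{j!}\nabla_v^j\,\be\,\Phi(F+v)\big|_{v=0},\qquad
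\Psi_i=\Phi(F_{t_i+\cdot})-\sum_{j=0}^Jc_j(\Phi)\wick{F_{t_i}^{\otimes j}} .
\]
For deterministic weights $|w_i|\le1$, we have
\[
\be\Big|\sum_{i=1}^nw_i\Psi_i\Big|^2\le CnM^3\tau^{2H-2}=o(n).
\]
Uniformly in the lags, $c_j(\Phi)$ converges to the $j$th Taylor coefficient at $0$ of $v\mapsto\prod_r\int\vp_r\,\pi(\cdot;\te_0,v)$. For a single factor, the difference is $O(e^{-cL^{2-2H}})$.
\end{lemma}

\begin{proof}
For $L'\ge L$, let $\bar\Phi(g)=\be\,\Phi(g+F-F^{L'})$. Both $\Phi$ and $\bar\Phi$ satisfy \eqref{eq:Phi}, with suprema over at most $J$ windows. We have
\[
\be[\Psi_0|\cg_{L'}]=\bar\Phi(F^{L'})-\sum_{j=0}^Jc_j(\Phi)\wick{(F^{L'}_0)^{\otimes j}},
\]
and $j!\,c_j(\Phi)=\be\,\nabla_v^j\bar\Phi(F^{L'}+v)|_{v=0}$.

On the windows, all moments of $\sup|F^{L'}-F_0^{L'}|$ are of order at most $M\tau(L')^{H-2}$, by (a). Up to an $L^2$ error of this size, we may thus replace the path $F^{L'}$ by the constant $F^{L'}_0$ in both formulas. Let $h$ be the restriction of $\bar\Phi$ to constant forces. The Hermite coefficients of $h(F_0^{L'})$ are $\be\,\nabla^jh(F_0^{L'})/j!$. What remains is therefore the tail of this Hermite expansion beyond order $J$. By Parseval's identity, its $L^2$ norm is at most $C\,C_{L'}(0)^{(J+1)/2}\|\nabla^{J+1}h(F_0^{L'})\|_2$. Hence
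\begin{equation}\label{eq:cond}
\|\be[\Psi_0|\cg_{L'}]\|_2\le C(L')^{-(J+1)(1-H)}+CM\tau(L')^{H-2}.
\end{equation}

Taking $L'=L$ gives $\be\Psi_0^2\le CM^2\tau^{2H-2}$. If $l\ge4JM$, then $\Psi_0$ and $\Psi_l$ are independent given $\cg_{l\tau/2}$, by (b). Thus $|\be\Psi_0\Psi_l|$ is at most the square of \eqref{eq:cond} at $L'=l\tau/2$. Since $(J+1)(2-2H)>1$, we obtain $\sum_l|\be\Psi_0\Psi_l|\le CM^3\tau^{2H-2}$. Stationarity gives the first claim.

The convergence of the coefficients follows from \eqref{eq:Phi} and Theorem \ref{thm:dens}(iii). For one factor, $\be\,\Phi_\vp(F+v)=\int\vp\,p_{L,\infty}(\cdot;\te_0,v)$, and Theorem \ref{thm:dens}(ii) applies.
\end{proof}

\begin{proposition}\label{prop:exp}
Let $\vp$ be a moderate vector valued function with $\int\vp\,\pi_{\te_0}=0$. Let $w$ be a continuous matrix valued function on $[0,1]$, and $w_i=w(i/n)$. Then
\begin{equation}\label{eq:exp}
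\frac1{\sqrt n}\sum_{i=1}^nw_i\vp(X_i)
=\cm_n+\sum_{j=1}^J\frac1{\sqrt n}\sum_{i=1}^nw_i\,c_j(\vp)\wick{F_{t_i}^{\otimes j}}+o_{L^2}(1),
\end{equation}
where $\cm_n=n^{-1/2}\sum_iw_i(\vp(X_i)-\be[\vp(X_i)|F])$. Moreover:

\smallskip\noindent
\emph{(i)} $\cm_n$ is bounded in $L^2$. Its conditional law given $F$ converges in probability to the centered normal law with covariance $\int_0^1w(t)\big(\int\vp\vp^*\pi_{\te_0}\big)w(t)^*dt$.

\smallskip\noindent
\emph{(ii)} The $j$th term in \eqref{eq:exp} has second moment $O(V_j)$, where $V_j=\sum_{l=1}^n(l\tau)^{-2j(1-H)}$. We have $V_{j+1}=o(V_j)$, and $V_j\to0$ if $2j(1-H)\ge1$.

\smallskip\noindent
\emph{(iii)} If $2j(1-H)<1$, then $V_j\asymp nT^{-2j(1-H)}$, and $T^{j(1-H)}Q_j/n$ converges in law to the Hermite variable
\[
\cz_j=\lim_{\delta\to0}\int_0^1\wick{(F^\delta_t)^{\otimes j}}\,dt .
\]
Its covariance is nondegenerate on symmetric tensors, and $\cz_1=B_1$.
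\end{proposition}

\begin{proof}
Formula \eqref{eq:exp} is Lemma \ref{lem:red} for one factor. By \eqref{eq:supF}, \eqref{eq:bounds} and Theorem \ref{thm:dens}(iii), the conditional densities converge to $\pi_{\te_0}$ uniformly in $i$, under a Gaussian envelope. Lyapunov's central limit theorem gives (i). Part (ii) follows from (a), together with $\ln n/\tau\to0$.

By scaling, $T^{j(1-H)}Q_j/n$ has the law of $n^{-1}\sum_i\wick{(F^{L/T}_{i/n})^{\otimes j}}$, where $L/T\asymp1/n$. Test these sums, and the integrals defining $\cz_j$, against a symmetric tensor $A$. By (a) and dominated convergence, all their mutual covariances tend to
\[
j!\,c_H^j\,|A|^2\int_0^1\!\!\int_0^1|t-u|^{-2j(1-H)}dt\,du .
\]
They thus have a common $L^2$ limit, which proves (iii).
\end{proof}

\subsection{Recovering the nonlinear terms}

If $\la_n=o(\sqrt n)$, then $V_2\to0$ and only the term $j=1$ matters in \eqref{eq:exp}. Otherwise, we have to show that the sums $Q_j$, $j\ge2$, can be recovered from the data.

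Assume that $\la_n\to\infty$, so that $M=O(\ln n)$, and that $K$ is invertible. Set $\xi=K^{-1}\tilde s$. For $1\le j\le J$, let $U_j$ be the symmetrization of
\[
\frac1M\sum_{l=1}^M\ \sum_{i=1}^{n-JM}\xi(Y_{t_i})\otimes\xi(Y_{t_{i+l}})\otimes\dots\otimes\xi(Y_{t_{i+(j-1)l}}).
\]
Let $A_{jr}$, $0\le r\le J$, be the coefficients $c_r(\Phi)$ of the corresponding products of translates of $\Phi_\xi$, averaged over $l$ and symmetrized. Since $\int\xi\,\pi(\cdot;\te_0,v)=v+O(|v|^2)$, Lemma \ref{lem:red} gives
\begin{equation}\label{eq:triang}
A_{jj}\to\id,\qquad A_{jr}\to0\quad\text{for }r<j .
\end{equation}
Thus $A=(A_{jr})_{1\le j,r\le J}$ converges to an invertible block triangular matrix. We set
\[
(\hat Q_j)_{1\le j\le J}=A^{-1}(U_j-nA_{j0})_{1\le j\le J}.
\]
The same construction with $\te$ in place of $\te_0$ defines $\hat Q_j(\te)$, wherever the inverses exist.

\begin{lemma}\label{lem:hatQ}
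Let $2\le j\le J$. With the $X_i$ as data, $\hat Q_j(\te_0)-Q_j=o_P(\sqrt n)$. Near $\te_0$, the function $\hat Q_j(\cdot)/n$ converges in $\mathcal C^1$, in probability, to a function which is $O(|\te-\te_0|^2)$.
\end{lemma}

\begin{proof}
For $j\ge2$, distinct pairs $(i,l)$ give distinct sets of indices in $U_j$. Two products with disjoint sets are conditionally independent. If the sets overlap but differ, their conditional covariance contains a factor $\be[\xi(X_{i'})|F]$, which is $O(\tau^{H-1})$ in every $L^\nu$. Each set meets at most $CM$ others. Hence
\[
\be|U_j-\be[U_j|F]|^2\le Cn(M^{-1}+\tau^{H-1})=o(n).
\]
For $j=1$ the bound is $O(n)$. By Lemma \ref{lem:red}, the error $U_j-nA_{j0}-\sum_{r\ge1}A_{jr}Q_r$ is thus $O_P(\sqrt n)$ for $j=1$ and $o_P(\sqrt n)$ for $j\ge2$. By \eqref{eq:triang}, $(A^{-1})_{j1}\to0$ for $j\ge2$. This proves the first claim.

For fixed $\te$, conditional independence gives $U_r(\te)/n\to x(\te)^{\otimes r}$, where $x(\te)=\int\xi_\te\,\pi_{\te_0}=O(|\te-\te_0|)$. By \eqref{eq:triang} at the point $\te$, the limit of $\hat Q_j(\te)/n$ only involves the indices $r\ge j$. By \eqref{eq:bounds} and \eqref{eq:Phi}, $\hat Q_j(\cdot)/n$ is bounded in probability in $\mathcal C^2$ near $\te_0$. Pointwise convergence therefore implies $\mathcal C^1$ convergence.
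\end{proof}

\section{Likelihood expansion and efficiency}\label{sec:stat}

\subsection{The exact likelihood}

\begin{hypothesis}\label{hyp:design}
Condition \eqref{eq:sparse} holds and $\la_n\to\la\in[0,\infty]$. If $\la=\infty$, the matrix $K$ is invertible.
\end{hypothesis}

Let $\Gamma w(t)=c_H\int_0^1|t-u|^{2H-2}w(u)\,du$. This operator is compact on $\mathcal C([0,1])$ and nonnegative on $L^2([0,1])$. For $\la<\infty$, diagonalization of $K$ and Fredholm's alternative show that the equation
\begin{equation}\label{eq:G}
G=\la\,\Gamma(\id-KG)
\end{equation}
has a unique continuous solution $G:[0,1]\to\R^{d\times d}$. Its values are symmetric and commute with $K$, and it depends smoothly on $K$. For $\la=\infty$, set $G=K^{-1}$. Define
\begin{equation}\label{eq:Ila}
I_\la=I-R\Big(\int_0^1G(t)\,dt\Big)R^*,\qquad \psi(t,x)=s(x)-R\,G(t)\,\tilde s(x).
\end{equation}
The central sequence will be
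\begin{equation}\label{eq:Delta}
\Delta_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(i/n,Y_{t_i})-\frac{\1_{\{\la=\infty\}}}{\sqrt n}\sum_{j=2}^Jc_j(\psi)\,\hat Q_j .
\end{equation}
Note that $\psi$ does not depend on $t$ when $\la=\infty$.

\begin{theorem}\label{thm:lan}
Assume Hypotheses \ref{hyp:coeff} and \ref{hyp:design}, and let $\bp^n_\te$ be the law of $(Y_{t_1},\dots,Y_{t_n})$. Under $\bp^n_{\te_0}$, $\Delta_n$ converges in law to $\cn(0,I_\la)$, and for every $u\in\R^q$,
\begin{equation}\label{eq:lan}
\ln\frac{d\bp^n_{\te_0+u/\sqrt n}}{d\bp^n_{\te_0}}=u\cdot\Delta_n-\frac12u^*I_\la u+o_P(1).
\end{equation}
If $\la_n=o(\sqrt n)$, the second sum in \eqref{eq:Delta} can be omitted.
\end{theorem}

\begin{proof}
We use the $X_i$ as data until the last step.

\smallskip\noindent
\emph{Step 1: A shift of the force.} For a continuous $w:[0,1]\to\R^d$, set
\[
\Lambda_n=\frac1{\sqrt n}\sum_iw(i/n)\cdot F_{t_i},\qquad h_n(t)=\sum_iC_L(t-t_i)\,w(i/n).
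\]
By the Cameron--Martin theorem, the law of $F+h_n/\sqrt n$ has density $\exp(\Lambda_n-\frac12\var\Lambda_n)$ with respect to that of $F$. Moreover $\var\Lambda_n=n^{-1}\sum_iw(i/n)\cdot h_n(t_i)$. By (a), the Riemann sums $h_n(Tt)/\la_n$ converge to $\Gamma w(t)$, uniformly on $[0,1]$.

If $\la<\infty$, take $w=(\id-KG)R^*u$. Then \eqref{eq:G} yields
\begin{equation}\label{eq:shift}
\begin{gathered}
\sup_{0\le t\le1}|h_n(Tt)-G(t)R^*u|\to0,\\
\var\Lambda_n\to\si_1^2:=\int_0^1u^*R(G-GKG)R^*u\,dt .
\end{gathered}
\end{equation}
If $\la=\infty$, recall that a positive multiple $\omega$ of $(t(1-t))^{1/2-H}$ solves $\Gamma\omega=1$ on $[0,1]$; see \cite{NVV}. By Dini's theorem, $\Gamma(\omega\wedge N)\to1$ uniformly. Take $w=\la_n^{-1}(\omega\wedge N_n)K^{-1}R^*u$, with $N_n\to\infty$ slowly enough. Then \eqref{eq:shift} holds again, with $\si_1^2=0$.

\smallskip\noindent
\emph{Step 2: The central sequence.} Apply Proposition \ref{prop:exp} to $\psi$, and let $\cm_n$ be the corresponding conditionally centered sum. By \eqref{eq:scores}, we have $c_1(\psi(t,\cdot))=R(\id-G(t)K)$. If $\la<\infty$, the term $j=1$ of \eqref{eq:exp}, tested against $u$, is exactly $\Lambda_n$. If $\la=\infty$, this term vanishes and $\Lambda_n=o_P(1)$. The terms $j\ge2$ are negligible if $\la_n=o(\sqrt n)$. Whenever $\la=\infty$, they are cancelled by the second sum in \eqref{eq:Delta}, by Lemma \ref{lem:hatQ}. In all cases,
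\begin{equation}\label{eq:central}
u\cdot\Delta_n=u\cdot\cm_n+\Lambda_n+o_P(1).
\end{equation}
Given $F$, the variable $u\cdot\cm_n$ is asymptotically normal with variance
\[
\si_2^2=\int_0^1u^*(I-2RGR^*+RGKGR^*)u\,dt .
\]
The variable $\Lambda_n$ is Gaussian and is a function of $F$. Since $\si_1^2+\si_2^2=u^*I_\la u$, the convergence of $\Delta_n$ follows.

\smallskip\noindent
\emph{Step 3: An augmented experiment.} Let $\mathbb P$ be the law of $(F,X_1,\dots,X_n)$ under $\te_0$. Let $\mathbb P'$ be the law of $(F+h_n/\sqrt n,X_1,\dots,X_n)$ under $\te_0+u/\sqrt n$. Then
\[
\ln\frac{d\mathbb P'}{d\mathbb P}=\Lambda_n-\frac12\var\Lambda_n+\sum_{i=1}^n\big(l_i(n^{-1/2},X_i)-l_i(0,X_i)\big),
\]
where
\[
l_i(r,x)=\ln p_{L,L}\big(x;\te_0+ru,(F-rh_n)_{t_i-L+\cdot}\big).
\]
By \eqref{eq:supF}, we may work on an event where $\sup_{[0,T]}|F|\le\eta_n$, for a deterministic $\eta_n\to0$. By \eqref{eq:bounds}, the first three derivatives of $l_i$ in $r\in[0,n^{-1/2}]$ then have a common moderate envelope. By \eqref{eq:bounds}, \eqref{eq:shift} and Theorem \ref{thm:dens}(iii), we also have $l_i'(0,x)-u\cdot\psi(i/n,x)\to0$, uniformly in $i$ and locally uniformly in $x$.

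At $r=0$, we have $\be[l_i'|F]=0$ and $\be[l_i''|F]=-\be[(l_i')^2|F]$. Conditional independence and the Gaussian envelope of the densities give
\[
\frac1{\sqrt n}\sum_il_i'(0,X_i)=u\cdot\cm_n+o_P(1),\qquad
\frac1n\sum_il_i''(0,X_i)=-\si_2^2+o_P(1).
\]
By Taylor's formula and \eqref{eq:central}, $\ln(d\mathbb P'/d\mathbb P)$ equals the right side of \eqref{eq:lan}.

\smallskip\noindent
\emph{Step 4: Hiding the force.} Let $\mathcal L_n=d\mathbb P'/d\mathbb P$ and $\mathcal L_n'=\exp(u\cdot\Delta_n-\frac12u^*I_\la u)$. The positive variables $\mathcal L_n$ have mean one and converge in law to a variable with mean one. They are thus uniformly integrable, and
\[
\lim_{N\to\infty}\limsup_{n\to\infty}\be|\mathcal L_n-\mathcal L_n'\wedge N|=0 .
\]
Since $\mathcal L_n'$ is a function of the $X_i$, it follows that $\be[\mathcal L_n|X_1,\dots,X_n]-\mathcal L_n\to0$ in $L^1$. This conditional expectation is the likelihood ratio of the sample $(X_i)$, which therefore satisfies \eqref{eq:lan}.

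By Lemma \ref{lem:dec}, the densities of $(X_i)$ and $(Y_{t_i})$ differ by $o(1)$ in $L^1$, under both parameters. They are positive by Proposition \ref{prop:kernel}(ii). The two likelihood ratios thus differ by $o_P(1)$, which ends the proof.
\end{proof}

We call an estimator $\bar\te_n$ \emph{efficient} if $I_\la$ is invertible and
\[
\sqrt n(\bar\te_n-\te_0)=I_\la^{-1}\Delta_n+o_P(1).
\]
By Le Cam's third lemma, such an estimator is regular with limit law $\cn(0,I_\la^{-1})$. By the convolution theorem, the limit law of any regular estimator is the convolution of this law with another one; see \cite[Chapter 8]{vdV}.

\subsection{The marginal likelihood estimator}

The next result does not require \eqref{eq:sparse}.

\begin{theorem}\label{thm:cons}
Assume Hypothesis \ref{hyp:coeff}. For any sequence of steps, $\ell_n/n$ converges in $\mathcal C^2(\Theta)$, in probability, to $\ell(\te)=\int\pi_{\te_0}\ln\pi_\te$. If $\pi_\te\ne\pi_{\te_0}$ for $\te\ne\te_0$, then $\hat\te_n\to\te_0$ in probability. For a fixed step, both convergences are almost sure.
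\end{theorem}

\begin{proof}
For every $j\ge0$, we claim that
\begin{equation}\label{eq:replace}
\sum_{k\ge1}\be\sup_\te\big|\nabla_\te^j\ln f(k,Y_k;\te)-\nabla_\te^j\ln\pi_\te(Y_k)\big|<\infty .
\end{equation}
On $\{|Y_k|\le k^{(1-H)/3}\}$, Theorem \ref{thm:dens}(ii) and the lower bound in \eqref{eq:bounds} show that the difference is $O(e^{-ck^{2-2H}})$. On the complement, use the moderate envelope and \eqref{eq:tail}. We may thus replace $f(t_i,\cdot;\te)$ by $\pi_\te$.

Let $\vp\ge0$ be moderate, let $k'\ge k+2$, and take here $L=\lfloor(k'-k)/2\rfloor$. Let $X$ be the value at time $k'$ of the solution restarted from $0$ at time $k'-L$. By \eqref{eq:forget}, the laws of $(Y_k,Y_{k'})$ and $(Y_k,X)$ are at distance $O(e^{-cL^{2-2H}})$. The variables $Y_k$ and $X$ are independent given $\cg_L$. By \eqref{eq:Phi}, $\be[\vp(X)|\cg_L]$ is within $CL^{H-1}$ of a constant in $L^2$. Therefore
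\[
|\mathrm{Cov}(\vp(Y_k),\vp(Y_{k'}))|\le C(k'-k)^{H-1}.
\]
So $n^{-1}\sum_i\vp(Y_{t_i})$ has variance $O(n^{H-1})$ and converges to $\int\vp\,\pi_{\te_0}$. For a fixed step, the Borel--Cantelli lemma along a polynomial subsequence, together with monotonicity of the sums, gives almost sure convergence.

Apply this to the positive and negative parts of $\ln\pi_\te$, for $\te$ in a countable dense set, and to the envelope of its derivatives up to order three. The Arzel\`a--Ascoli theorem gives convergence in $\mathcal C^2$. Finally, $\ell(\te_0)-\ell(\te)$ is the relative entropy of $\pi_{\te_0}$ with respect to $\pi_\te$. Under the identifiability condition, $\te_0$ is thus the only maximizer of $\ell$.
\end{proof}

\begin{hypothesis}\label{hyp:ident}
We have $\pi_\te\ne\pi_{\te_0}$ for $\te\ne\te_0$, and $I$ is invertible.
\end{hypothesis}

Let $\rho=\inf\{j\ge1:c_j(s)\neq0\}$ and $\ka_n=nT^{-2\rho(1-H)}$, with $\ka_n=0$ if $\rho=\infty$. Since $c_1(s)=R$, we have $\rho=1$ and $\ka_n=\la_n$ when $R\ne0$.

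\begin{theorem}\label{thm:mle}
Assume Hypotheses \ref{hyp:coeff} and \ref{hyp:ident}.

\smallskip\noindent
\emph{(i)} For any sequence of steps such that $\ka_n\to\infty$, we have in law
\[
T^{\rho(1-H)}(\hat\te_n-\te_0)\to I^{-1}c_\rho(s)\,\cz_\rho .
\]
\emph{(ii)} If \eqref{eq:sparse} holds and $\ka_n\to\ka<\infty$, we have in law
\[
\sqrt n(\hat\te_n-\te_0)\to I^{-1}\big(\cn+\sqrt\ka\,c_\rho(s)\,\cz_\rho\big).
\]
Here $\cn\sim\cn(0,I)$ is independent of $\cz_\rho$, and the second term is absent if $\ka=0$.

\smallskip\noindent
\emph{(iii)} Under Hypothesis \ref{hyp:design}, $\hat\te_n$ is efficient if and only if $\ka_n\to0$. In that case, $\ell_n(\te_0+u/\sqrt n)-\ell_n(\te_0)$ differs from the exact log-likelihood ratio by $o_P(1)$.
\end{theorem}

\begin{proof}
We have $\nabla^2\ell(\te_0)=-I$. By Theorem \ref{thm:cons} and \eqref{eq:replace},
\begin{equation}\label{eq:linear}
\hat\te_n-\te_0=\frac{I^{-1}+o_P(1)}{n}\Big(\sum_{i=1}^ns(Y_{t_i})+O_P(1)\Big).
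\end{equation}
Under \eqref{eq:sparse}, $\ka_n$ tends to zero unless $2\rho(1-H)<1$. Parts (i) and (ii) then follow from Proposition \ref{prop:exp}.

In (i) we always have $2\rho(1-H)<1$. By passing to subsequences, it remains to treat the case $\tau\le N:=\lceil(\ln n)^{1/(1-H)}\rceil$. Discard at most $2N$ observations, and split the others into $N$ samples of equal size according to their index modulo $N$. Each sample has step $N\tau$ and satisfies \eqref{eq:sparse}. The shift of its grid does not affect Section \ref{sec:sparse}. For each sample, consider the mean of $s(X_i)$ minus the term of order $\rho$ in its expansion. By Proposition \ref{prop:exp}, this difference has $L^2$ norm $O(n^{-c}T^{-\rho(1-H)})$. Chebyshev's inequality, Lemma \ref{lem:dec} and a union bound make the corresponding differences for the $Y_{t_i}$ simultaneously negligible. After rescaling time by $T$, the terms of order $\rho$ converge in $L^2$ to the same variable, uniformly over the $N$ grids. Averaging proves (i).

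Let us prove (iii). If $\ka_n\to0$, then $\la=0$ or $R=0$. In both cases $\psi=s$ and $I_\la=I$. Moreover $\Delta_n$ and $n^{-1/2}\sum_is(X_i)$ both equal $\cm_n+o_P(1)$. Efficiency follows from \eqref{eq:linear}, and the last claim from Taylor's formula.

Otherwise, $\ka_n\to\ka\in(0,\infty]$ along a subsequence. If $\ka=\infty$, then $\sqrt n(\hat\te_n-\te_0)$ is not tight, by (i). If $\ka<\infty$ and $\rho\ge2$, then $I_\la=I$, while the covariance of the limit in (ii) differs from $I^{-1}$.

There remains the case $\rho=1$, $\ka=\la\in(0,\infty)$. The limit covariance is then $\Sigma=I^{-1}+\la I^{-1}RR^*I^{-1}$. Since $R^*I^{-1}R\le K$, Woodbury's identity gives
\begin{equation}\label{eq:wood}
\Sigma^{-1}=I-\la R(\id+\la R^*I^{-1}R)^{-1}R^*\le I-\la R(\id+\la K)^{-1}R^* .
\end{equation}
Let $\varrho$ be the spectral measure of $\Gamma$ associated with the function $1$. It is a probability measure with mean $\langle1,\Gamma1\rangle=1$. It is not a Dirac mass, because $\Gamma1(t)=H(t^{2H-1}+(1-t)^{2H-1})$ is not constant. On the eigenspace of $K$ with eigenvalue $k>0$, the matrix $\int_0^1G$ acts as the scalar
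\[
\int\frac{\la x}{1+\la kx}\,\varrho(dx)<\frac{\la}{1+\la k},
\]
by Jensen's inequality. The range of $R^*$ is contained in that of $K$, and $R\ne0$. Hence $I_\la\ge\Sigma^{-1}$ and $I_\la\ne\Sigma^{-1}$, so that $\hat\te_n$ is not efficient.
\end{proof}

The last computation also shows that $I_\la$ is invertible for every $\la<\infty$, as soon as $I$ is.

\subsection{An efficient modification}

Define $\Delta_n(\te)$ by \eqref{eq:Delta}, with all the deterministic quantities computed at $\te$ instead of $\te_0$. Let $\tilde\te_n$ be a zero of $\Delta_n(\cdot)$ which is closest to $\hat\te_n$. If there is no such zero, set $\tilde\te_n=\hat\te_n$.

\begin{theorem}\label{thm:eff}
Assume Hypotheses \ref{hyp:coeff}, \ref{hyp:design} and \ref{hyp:ident}. If $\la=\infty$, assume also that $I_\infty$ is invertible. Then $\tilde\te_n$ is efficient. If $\la_n=o(\sqrt n)$, this remains true when the second sum in \eqref{eq:Delta} is omitted.
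\end{theorem}

\begin{proof}
Let $\bar\psi_\te=\int_0^1\psi_\te(t,\cdot)\,dt$. As in the proof of Theorem \ref{thm:cons}, $n^{-1}\sum_i\psi_\te(i/n,Y_{t_i})$ converges in $\mathcal C^1$ near $\te_0$, in probability, to
\[
\int\bar\psi_\te\,\pi_{\te_0}=\int\bar\psi_\te\,(\pi_{\te_0}-\pi_\te)=-I_\la(\te-\te_0)+O(|\te-\te_0|^2).
\]
By Lemma \ref{lem:hatQ}, $\Delta_n(\cdot)/\sqrt n$ converges in $\mathcal C^1$ to a function with the same expansion. With probability tending to one, it therefore has exactly one zero in a small fixed ball around $\te_0$, and this zero tends to $\te_0$. Since $\hat\te_n$ is consistent, this zero is $\tilde\te_n$. Taylor's formula gives
\[
0=\Delta_n(\te_0)-(I_\la+o_P(1))\sqrt n(\tilde\te_n-\te_0),
\]
which is the claim.
\end{proof}

\begin{remark}\label{rem:fixed}
Let the step be fixed, assume Hypothesis \ref{hyp:ident}, and suppose that $K$ and $I_\infty$ are invertible. For $A>1/(4-4H)$, keep one observation out of $\lceil(\ln n)^{2A}\rceil$. Theorem \ref{thm:eff} applies to this subsample and gives an error $O_P(n^{-1/2}(\ln n)^A)$, for every $H\in(1/2,1)$. When $R\ne0$, the error of $\hat\te_n$ on the full sample is of exact order $n^{H-1}$.
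\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Nonlinear scalar equations}

Let $m=d=1$. Apply the chain rule to a primitive of $1/\si$, take expectations and average in time. Theorem \ref{thm:dens}, applied to the drift $\mu+\si v$, gives
\[
\int\frac{\mu(x;\te)}{\si(x;\te)}\,\pi(x;\te,v)\,dx=-v .
\]
Differentiating in $v$ shows that $K>0$. The same argument shows that $K$ is invertible in any dimension when $\si$ is an invertible matrix independent of $x$.

Suppose further that $\si$ does not depend on $\te$, and that $\mu=\mu_0+\te\mu_1$ with $\mu_1>0$. At $v=0$, the identity expresses $\te$ as a function of $\pi_\te$, and its derivative in $\te$ shows that $I>0$. Hypothesis \ref{hyp:ident} thus holds for all these models under Hypothesis \ref{hyp:coeff}. This includes drifts with several wells and nonconstant diffusion coefficients.

\subsection{Fractional Ornstein--Uhlenbeck processes}

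Consider the equation $dY_t=(\mu_0-\te Y_t)\,dt+dB_t$, with a known constant $\mu_0$ and $\Theta\subset(0,\infty)$. Then $\pi(\cdot;\te,v)$ is normal with mean $(\mu_0+v)/\te$. Its variance $\varsigma^2$ is proportional to $\te^{-2H}$. Hence
\[
I=\frac{\mu_0^2}{\te^4\varsigma^2}+\frac{2H^2}{\te^2},\qquad
R=-\frac{\mu_0}{\te^3\varsigma^2},\qquad
K=\frac1{\te^2\varsigma^2},\qquad
I_\infty=\frac{2H^2}{\te^2}.
\]
Assume Hypothesis \ref{hyp:design}. If $\mu_0\ne0$, the information per observation carried by the mean disappears as $\la\to\infty$. For the value $H=0.6$ used in the simulations of \cite{CT}, $\hat\te_n$ is then efficient exactly when $\tau\gg n^{1/4}$.

If $\mu_0=0$, which is the first example of \cite{CT}, then $\rho=2$. For $H\le3/4$, $\hat\te_n$ is efficient for all the schemes under consideration. For $H>3/4$, it is efficient exactly when $\tau\gg n^{(4H-3)/(4-4H)}$. The estimator $\tilde\te_n$ is efficient in all these cases.

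\end{document}
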